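# Multi-Class Pegasos on a Budget: Tight Rates from the Kernel Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel classifier limited to $B$ support vectors must discard information. The guarantee of Wang, Crammer and Vucetic for budgeted multi-class Pegasos pays for this with a term $2\bar E/\sqrt\lambda$, where the average gradient error $\bar E$ depends on the run and need not decrease with $B$. We replace this term by $48T_q/(\lambda B)$. Here $T_q$ is the sum of all but the $q$ largest eigenvalues of the normalized kernel matrix, and $q$ is proportional to $B$ for a fixed number of classes. The bound holds in expectation for every sequence of examples. It requires no knowledge of the spectrum or of the stream length, and no logarithmic factor enters the budget term or the index $q$. It is achieved by a randomized projection strategy whose amortized cost is quadratic in $B$. A second algorithm has relative error of order $\sqrt{T_q/(\lambda B)}$ on long streams. Lower bounds show that the two algorithms together attain the minimax cost of a budget, up to constants, over a wide range of parameters.

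## 1. Introduction

An online learner predicts the label of each example in a stream before using that example to improve its model. When the model is a kernel expansion, every update may add a Support Vector (SV), so memory and prediction time grow with the stream. Budgeted algorithms prevent this by keeping at most $B$ SVs. The basic theoretical question is how much accuracy this restriction costs.

Wang et al. (2010) studied the question for Pegasos (Shalev-Shwartz et al., 2007) with the multi-class loss of Crammer & Singer (2001). They proved that after $N$ rounds the average instantaneous objective exceeds the SVM optimum by at most

$$\frac{(\sqrt\lambda+2+\sqrt2)^2(1+\ln N)}{2\lambda N}+\frac{2\bar E}{\sqrt\lambda},\tag{1}$$

where $\lambda$ is the regularization parameter and $\bar E$ is the average gradient error due to budget maintenance. This bound does not say what budget is sufficient. In fact, we show that their greedy projection strategy can keep a constant gap on a stream that eventually repeats a single example.

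We make three contributions. First, we give an algorithm whose expected gap on every stream with $c$ classes is at most

$$\frac{2\ln(N+1)}{\lambda N}+\frac{48\,T_q}{\lambda B},\qquad q=\Big\lfloor\frac{B-4}{4(c-1)}\Big\rfloor.\tag{2}$$

The tail $T_q$ is the mean squared distance of the feature vectors from the best $q$-dimensional subspace in hindsight. Thus the projection error enters squared, is measured against the best subspace, and is further divided by $B$. Second, we give a variant whose guarantee is relative to the optimal objective. Third, we prove lower bounds for every prescribed spectrum, and jointly in the tail and the optimal objective.

Later analyses of budgeted SVM solvers also contain an error term that depends on the run (Wang et al., 2012; Qaadan et al., 2018), or let the model grow (Le et al., 2016). The closest explicit guarantee we know is due to Zhao et al. (2012), who remove SVs in an unbiased way. Setting $\lambda\eta=1/B$ in their inequality (11) gives a limiting gap $O(1/(\lambda B))$ for binary problems, so we regard that rate as known. Bound (2) improves its order by the factor $T_q$. For the unregularized problem, Li & Liao (2022) obtained worst-case regret of order $\max\{\sqrt N,N/\sqrt B\}$, and Liao et al. (2024) obtained mistake bounds relative to the loss of a competitor. Dictionary methods do benefit from spectral decay (Orabona et al., 2009; Calandriello et al., 2017; Jézéquel et al., 2019; Li & Liao, 2023), but they control the dictionary through a threshold or sampling parameter. Our algorithms take only $\lambda$ and the hard budget $B$.

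Our maintenance step builds on earlier rounding methods. Unbiased moves to the boundary of a box come from the cube method (Deville & Tillé, 2004), and least-squares directions from the Gram–Schmidt walk (Bansal et al., 2018). We choose among the directions with probability inversely proportional to cost, as in the Harmonic algorithm for caching (Raghavan & Snir, 1994). What we add is a proof that this choice competes with all low-dimensional subspaces at once, in a form that can be amortized over the stream. Related spectral guarantees for compressing a distribution were given by Hayakawa et al. (2022) and Carrell et al. (2025). An eigenvalue tail divided by the number of points also governs offline sampling recovery (Dolbeault et al., 2023).

## 2. Budgeted Pegasos with Randomized Projection

Let $S=\{(\mathbf x_t,y_t)\}_{t=1}^N$ be an arbitrary fixed sequence with labels in $\{1,\dots,c\}$, $c\ge2$. The kernel has a feature map $\Phi$ into a Hilbert space $\mathcal H$, with $\|\Phi(\mathbf x)\|\le1$. We assume $B\ge4$. Until Section 5, expectations are over the coins of the algorithm only.

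### 2.1 Multi-class Objective

A model is $\mathbf w=(\mathbf w^{(1)},\dots,\mathbf w^{(c)})\in\mathcal H^c$, with $\|\mathbf w\|^2=\sum_i\|\mathbf w^{(i)}\|^2$. The loss and the instantaneous objective are

$$l_t(\mathbf w)=\Big(1+\max_{r\ne y_t}\langle\mathbf w^{(r)}-\mathbf w^{(y_t)},\Phi(\mathbf x_t)\rangle\Big)_+,\qquad P_t(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+l_t(\mathbf w).$$

Let $\mathbf w^*$ minimize $\frac1N\sum_tP_t$, and let $P^*$ be the minimum. For an algorithm that uses $\mathbf w_t$ in round $t$, define

$$\mathrm{Gap}=\frac1N\sum_{t=1}^N\mathbb E\,P_t(\mathbf w_t)-P^*.$$

Round $t$ is a *violation* if $l_t(\mathbf w_t)>0$. In that case we set $z_t=1$ and let $r_t$ be a maximizing class in the loss. We let $\mathbf g_t\in\mathcal H^c$ have $\Phi(\mathbf x_t)$ in block $y_t$, $-\Phi(\mathbf x_t)$ in block $r_t$, and zeros elsewhere. In other rounds, $z_t=0$ and $\mathbf g_t=\mathbf 0$. Then $\|\mathbf g_t\|^2\le2$ and

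$$Q_t(\mathbf u):=\frac\lambda2\|\mathbf u\|^2+z_t-\langle\mathbf g_t,\mathbf u\rangle\le P_t(\mathbf u),\qquad Q_t(\mathbf w_t)=P_t(\mathbf w_t).\tag{3}$$

### 2.2 Kernel Spectrum

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\mathbf K/N$, where $\mathbf K$ is the kernel matrix of $S$, and let $T_m=\sum_{j>m}\sigma_j\le1$. With $q$ as in (2), let $U\subset\mathcal H$ be a leading $q$-dimensional eigenspace of $\sum_t\Phi(\mathbf x_t)\otimes\Phi(\mathbf x_t)$, or its range if the rank is smaller. Writing $\rho_t=\operatorname{dist}(\Phi(\mathbf x_t),U)$, we have

$$\sum_{t=1}^N\rho_t^2=NT_q.\tag{4}$$

The numbers $\rho_t$ are not random. They appear only in the analysis.

### 2.3 Algorithms

Both algorithms store a set of vectors $\mathbf g_i$ with weights $a_i\ge0$. Each stored vector takes one SV. When the budget is exceeded, they call the procedure $\mathrm{Reduce}(R)$ of Section 4, which changes the weights at random within $[0,R]$ and sets many of them to zero. We write $\Delta_t$ for the change in $\sum_ia_i\mathbf g_i$ caused by the call in round $t$, with $\Delta_t=\mathbf 0$ if there is no call. Let $W_t=t(t+1)/2$.

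**Algorithm 1**

**Input:** kernel, $\lambda$, $B$. **Initialize:** empty buffer.

For $t=1,2,\dots$:

1. Set $\mathbf w_t=\frac1{\lambda W_t}\sum_ia_i\mathbf g_i$ and receive $(\mathbf x_t,y_t)$.
2. If $l_t(\mathbf w_t)>0$, store $\mathbf g_t$ with weight $a_t=t$.
3. If more than $B$ vectors are stored, call $\mathrm{Reduce}(R_t)$ with $R_t=4W_t/B$.

The linear weights correspond to the learning rate $2/(\lambda(t+1))$ used by Lacoste-Julien et al. (2012).

The second algorithm learns the direction and the length of the model separately, following Cutkosky & Orabona (2018). Its direction rule is an adaptive version of one by Abernethy et al. (2008).

**Algorithm 2**

Divide the violations into consecutive epochs $j=0,1,\dots$, with $2^j$ violations in epoch $j$. Empty the buffer after each epoch. In round $t$, during epoch $j$:

1. Let $\boldsymbol\theta=\sum_ia_i\mathbf g_i$, and let $H$ be the sum of $\|\mathbf g_s+\Delta_s\|^2$ over the earlier rounds of the epoch. Set $\mathbf n_t=\boldsymbol\theta/\sqrt{\|\boldsymbol\theta\|^2+H}$, or $\mathbf n_t=\mathbf 0$ if $H=0$.
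2. Set $\beta_t=\frac1{\lambda W_t}\sum_{s<t}s\langle\mathbf g_s,\mathbf n_s\rangle$ and $\mathbf w_t=\beta_t\mathbf n_t$, and receive $(\mathbf x_t,y_t)$.
3. If $l_t(\mathbf w_t)>0$, store $\mathbf g_t$ with weight $1$.
4. If more than $B$ vectors are stored, call $\mathrm{Reduce}(2^{j+2}/B)$.

## 3. Analysis

The analysis uses budget maintenance only through the following lemma, which is proved in Section 4.

**Lemma 1** (*Budget maintenance*) Suppose $\mathrm{Reduce}(R)$ is called with weights $a_i\in[0,R]$ satisfying $\sum_ia_i\le BR/4$. It returns weights $a_i'\in[0,R]$ with the same sum, at most $3B/4$ of which are nonzero. Conditionally on the history before the call, $\mathbb E\,a_i'=a_i$ and

$$\mathbb E\Big\|\sum_i(a_i'-a_i)\mathbf g_i\Big\|^2\le8\sum_i\rho_i^2\,\mathbb E(a_i'-a_i)^2.\tag{5}$$

Both algorithms meet the hypotheses. In Algorithm 1 the total weight is at most $W_t$, the caps $R_t$ increase, and a call requires $t>B$, which gives $R_t\ge t$. In Algorithm 2 the total weight is at most $2^j$, and a call requires $2^j>B$, so the cap exceeds $1$. In particular, every $\mathbf w_t$ has at most $B$ SVs.

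We next show that unbiased errors contribute only through their variance.

**Lemma 2** In any real Hilbert space, let $\boldsymbol\theta_0=\mathbf 0$ and $\boldsymbol\theta_t=\boldsymbol\theta_{t-1}+t\mathbf g_t+\Delta_t$. Assume that $\|\mathbf g_t\|^2\le2$, and that $\Delta_t$ is bounded and has mean zero given $\mathbf g_t$ and the past. Let $\mathbf w_t=\boldsymbol\theta_{t-1}/(\lambda W_t)$. Then for every fixed $\mathbf u$,

$$\sum_{t=1}^N\mathbb E\Big[\frac\lambda2\big(\|\mathbf w_t\|^2-\|\mathbf u\|^2\big)-\langle\mathbf g_t,\mathbf w_t-\mathbf u\rangle\Big]\le\frac{2\ln(N+1)}\lambda+\frac1{2\lambda}\sum_{t=1}^N\frac{\mathbb E\|\Delta_t\|^2}{tW_t}.$$

**Proof:** Put $\mathbf v=\lambda\mathbf u$, $\mathbf f_t=\lambda\mathbf w_t$, $\eta_t=2/(t+1)$, $\mathbf m_0=\mathbf 0$ and $\mathbf m_t=\boldsymbol\theta_t/W_t$. Then

$$\mathbf f_t=(1-\eta_t)\mathbf m_{t-1},\qquad\mathbf m_t=\mathbf f_t+\eta_t\mathbf g_t+\Delta_t/W_t.$$

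The first identity gives

$$\begin{aligned}\|\mathbf f_t-\mathbf v\|^2&=(1-\eta_t)\|\mathbf m_{t-1}-\mathbf v\|^2+\eta_t\|\mathbf v\|^2-\eta_t(1-\eta_t)\|\mathbf m_{t-1}\|^2\\&\le(1-\eta_t)\|\mathbf m_{t-1}-\mathbf v\|^2+\eta_t\big(\|\mathbf v\|^2-\|\mathbf f_t\|^2\big).\end{aligned}$$

With $D_t=\mathbb E\|\mathbf m_t-\mathbf v\|^2$, the second gives

$$D_t\le\mathbb E\|\mathbf f_t-\mathbf v\|^2+2\eta_t\mathbb E\langle\mathbf g_t,\mathbf f_t-\mathbf v\rangle+2\eta_t^2+\mathbb E\|\Delta_t\|^2/W_t^2.$$

Combining the two and dividing by $\eta_t=t/W_t$, we get

$$\mathbb E\big[\|\mathbf f_t\|^2-\|\mathbf v\|^2-2\langle\mathbf g_t,\mathbf f_t-\mathbf v\rangle\big]\le\frac{t-1}2D_{t-1}-\frac{t+1}2D_t+\frac4{t+1}+\frac{\mathbb E\|\Delta_t\|^2}{tW_t}.$$

When we sum over $t$, every $D_t$ has a nonpositive coefficient, and $\sum_t1/(t+1)\le\ln(N+1)$. Division by $2\lambda$ completes the proof. ■

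We can now prove the main result.

**Theorem 1** (*Spectral bound on the average instantaneous objective*) For every sequence $S$, every $\lambda>0$ and every $B\ge4$, Algorithm 1 satisfies

$$\frac1N\sum_{t=1}^N\mathbb E\,P_t(\mathbf w_t)\le\frac1N\sum_{t=1}^NP_t(\mathbf w^*)+\frac{2\ln(N+1)}{\lambda N}+\frac{48}{\lambda B}\sum_{j>q}\sigma_j,$$

where $q=\lfloor(B-4)/(4(c-1))\rfloor$.

**Proof:** Let $\gamma_t=1/(tW_t)$. By (3) and Lemma 2, it suffices to show that

$$\sum_{t=1}^N\gamma_t\,\mathbb E\|\Delta_t\|^2\le\frac{96NT_q}B.\tag{6}$$

Set $a_{i,i-1}=iz_i$. For $t\ge i$, let $a_{i,t}$ be the weight of example $i$ after round $t$, taken to be zero if it is not stored. By Lemma 1 this sequence is a martingale. Define

$$A_{i,t}=\sum_{s=i}^t\mathbb E(a_{i,s}-a_{i,s-1})^2=\mathbb E\,a_{i,t}^2-\mathbb E\,a_{i,i-1}^2.$$

If $t\le B$, no call has occurred and $A_{i,t}=0$. If $t>B$, then $0\le a_{i,t}\le R_t$ and $\mathbb E\,a_{i,t}\le i$. In both cases

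$$A_{i,t}\le iR_t=4iW_t/B.$$

Since $\gamma_t$ decreases to zero, summation by parts yields

$$\begin{aligned}\sum_{t=i}^N\gamma_t(A_{i,t}-A_{i,t-1})&=\sum_{t=i}^\infty(\gamma_t-\gamma_{t+1})A_{i,\min(t,N)}\le\frac{4i}B\sum_{t=i}^\infty(\gamma_t-\gamma_{t+1})W_t\\&=\frac{4i}B\sum_{t=i}^\infty\Big(\frac1t+\frac1{t+1}-\frac2{t+2}\Big)=\frac{4i}B\Big(\frac1i+\frac2{i+1}\Big)\le\frac{12}B.\end{aligned}$$

By (5), $\mathbb E\|\Delta_t\|^2\le8\sum_{i\le t}\rho_i^2(A_{i,t}-A_{i,t-1})$. The left side of (6) is therefore at most $\frac{96}B\sum_i\rho_i^2$, and (4) finishes the proof. ■

Each example is charged $O(\rho_i^2/(\lambda B))$ over its whole lifetime, however many maintenance steps it survives. This is why the budget term has no logarithmic factor.

For fixed $c$ and $\sigma_j=O(j^{-\alpha})$ with $\alpha>1$, the budget term is $O(B^{-\alpha}/\lambda)$. A budget of order $N^{1/\alpha}$ then retains the $O(\ln N/(\lambda N))$ rate of unbudgeted Pegasos. Under exponential decay, a budget of order $\ln N$ suffices. If the kernel matrix has rank at most $q$, the budget term vanishes.

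**Corollary 1** (*Mistake bound*) The number $M$ of mistakes of Algorithm 1 satisfies

$$\mathbb E\,M\le NP^*+\frac{2\ln(N+1)}\lambda+\frac{48NT_q}{\lambda B}.$$

**Proof:** A mistake in round $t$ implies $P_t(\mathbf w_t)\ge1$, and $P_t\ge0$ in all rounds. Apply Theorem 1. ■

When $P^*$ is small, a relative guarantee can be stronger.

**Theorem 2** (*Relative bound*) For every sequence $S$, Algorithm 2 satisfies

$$\frac1N\sum_{t=1}^N\mathbb E\,P_t(\mathbf w_t)\le(1+\delta)^3P^*+\frac{2\ln(N+1)}{\lambda N},\qquad\delta=41\sqrt{\frac1{\lambda N}+\frac{T_q}{\lambda B}}.$$

**Proof:** Let $V=\sum_tz_t$, $\Gamma=1+NT_q/B$ and $\tilde{\mathbf g}_t=\mathbf g_t+\Delta_t$.

We first analyze the direction within one epoch. Put $\Psi=\sqrt{\|\boldsymbol\theta\|^2+H}$. A round with $x=\|\tilde{\mathbf g}_t\|>0$ changes $\Psi$ to

$$\Psi'=\sqrt{\Psi^2+2\langle\boldsymbol\theta,\tilde{\mathbf g}_t\rangle+2x^2}\le\Psi+\sqrt2\,x.$$

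Together with concavity of the square root and $\Psi\ge\sqrt H$, this gives

$$\Psi'-\Psi-\langle\mathbf n_t,\tilde{\mathbf g}_t\rangle\le\min\Big\{\frac{x^2}{\sqrt H},(1+\sqrt2)x\Big\}\le\frac{3x^2}{\sqrt{H+x^2}}\le6\big(\sqrt{H+x^2}-\sqrt H\big).$$

Here $x^2/0=\infty$, and the middle step uses $1+(1+\sqrt2)^2\le9$. We sum over epoch $j$, whose final value of $H$ we call $H_j$. Since $\boldsymbol\theta$ is the sum of the $\tilde{\mathbf g}_t$ and $\|\boldsymbol\theta\|\le\Psi$, every $\mathbf u$ satisfies

$$\sum_{t\in\text{epoch }j}\big\langle\tilde{\mathbf g}_t,\mathbf u-\|\mathbf u\|\mathbf n_t\big\rangle\le6\|\mathbf u\|\sqrt{H_j}.\tag{7}$$

Let $Z_j$ be the sum of $\|\Delta_t\|^2$ over epoch $j$, so that $\sqrt{H_j}\le\sqrt{2^{j+1}}+\sqrt{Z_j}$. If calls can occur in epoch $j$, each weight in it is a martingale that starts at $1$ and stays in $[0,2^{j+2}/B]$. Its expected sum of squared increments is thus at most $2^{j+2}/B$. Each example belongs to at most one epoch, so (4) and (5) give

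$$\mathbb E\sum_j2^{-j}Z_j\le32NT_q/B.$$

Every nonempty epoch has $2^j\le V$. By a geometric sum and Cauchy–Schwarz,

$$\mathbb E\sum_j\sqrt{H_j}\le\mathbb E\Big[5\sqrt V+\sqrt{2V\textstyle\sum_j2^{-j}Z_j}\Big]\le\sqrt{\mathbb EV}\Big(5+8\sqrt{NT_q/B}\Big)\le\sqrt{89\,\Gamma\,\mathbb EV}.$$

Because $\Delta_t$ has conditional mean zero and $6\sqrt{89}<57$, inequality (7) implies, for fixed $\mathbf u$,

$$\mathbb E\sum_t\big\langle\mathbf g_t,\mathbf u-\|\mathbf u\|\mathbf n_t\big\rangle\le57\|\mathbf u\|\sqrt{\Gamma\,\mathbb EV}.\tag{8}$$

We turn to the length. As $\|\mathbf n_t\|\le1$, we have $P_t(\mathbf w_t)\le\frac\lambda2\beta_t^2+z_t-\beta_t\langle\mathbf g_t,\mathbf n_t\rangle$. Apply Lemma 2 on the real line, with inputs $\langle\mathbf g_t,\mathbf n_t\rangle$, no errors, and competitor $\|\mathbf u\|$. Adding (8), we obtain

$$\mathbb E\sum_tP_t(\mathbf w_t)\le\mathbb E\sum_tQ_t(\mathbf u)+57\|\mathbf u\|\sqrt{\Gamma\,\mathbb EV}+\frac{2\ln(N+1)}\lambda.$$

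Take $\mathbf u=(1+\delta)\mathbf w^*$. Since $z_t-\langle\mathbf g_t,\mathbf u\rangle\le(1+\delta)l_t(\mathbf w^*)-\delta z_t$, we have

$$\sum_tQ_t(\mathbf u)\le(1+\delta)^2NP^*-\delta V.$$

Finally, maximizing over $\mathbb EV$ and using $\|\mathbf w^*\|^2\le2P^*/\lambda$ gives

$$57\|\mathbf u\|\sqrt{\Gamma\,\mathbb EV}-\delta\,\mathbb EV\le\frac{57^2\,\Gamma(1+\delta)^2P^*}{2\lambda\delta}\le\delta(1+\delta)^2NP^*.$$

The last step holds because $\delta^2=41^2\Gamma/(\lambda N)$ and $57^2/2<41^2$. The last three displays prove the claim. ■

## 4. Budget Maintenance

### 4.1 Greedy Projection

Theorem 1 needs a new maintenance strategy. To see this, run the algorithm of Wang et al. (2010) with the projection that minimizes weight degradation. Take $c=2$, $\lambda=2$ and $B\ge8$. Let all labels be $1$, and let the feature vectors be

$$\mathbf e_1,\dots,\mathbf e_B,\ \mathbf e_1,\dots,\mathbf e_B,\ \mathbf e_0,\mathbf e_0,\dots,$$

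where the $\mathbf e_j$ are orthonormal. Their norm constraint never changes the model, because $\|\mathbf w_t\|\le\sqrt2/\lambda=1/\sqrt\lambda$.

The first $2B$ rounds are violations, and duplicates are projected at no cost. From then on, each stored coefficient is twice that of a new SV. The new copy of $\mathbf e_0$ is always the cheapest to project, and its projection is zero. The algorithm has loss $1$ in every later round, whereas $P^*\le1/2+2B/N$. Its limiting gap is at least $1/2$.

On this stream $T_1\le2B/N$, so Theorem 1 bounds the gap of Algorithm 1 by $(\ln(N+1)+48)/N$.

### 4.2 Randomized Projection

Our procedure also moves along projection directions, but it randomizes both the direction and the sign.

**Procedure** $\mathrm{Reduce}(R)$

While $F=\{i:0<a_i<R\}$ has more than $B/2$ elements:

1. For $j\in F$, let $\mathbf v_j\in\mathbb R^F$ minimize $\|\sum_{i\in F}v_{ji}\mathbf g_i\|$ subject to $v_{jj}=1$ and $\sum_iv_{ji}=0$. Call the minimum $h_j$.
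2. Let $s_j^+,s_j^->0$ be the largest numbers for which $\mathbf a_F+s_j^+\mathbf v_j$ and $\mathbf a_F-s_j^-\mathbf v_j$ lie in $[0,R]^F$.
3. If some $h_j$ is zero, choose such a $j$. Otherwise draw $j$ with probability proportional to $1/(s_j^+s_j^-h_j^2)$.
4. With probability $s_j^-/(s_j^++s_j^-)$, add $s_j^+\mathbf v_j$ to $\mathbf a_F$. Otherwise subtract $s_j^-\mathbf v_j$.

Then delete all vectors of weight zero.

The number $h_j$ is the distance from $\mathbf g_j$ to the affine hull of the other vectors in $F$. The next lemma compares these computable distances with the distances to an unknown subspace.

**Lemma 3** Let $\mathbf g_1,\dots,\mathbf g_n$, $n\ge2$, be affinely independent, and let $h_j$ be the distance from $\mathbf g_j$ to the affine hull of the others. If $\mathcal U$ is a subspace of dimension $m$ and $d_j=\operatorname{dist}(\mathbf g_j,\mathcal U)$, then

$$\sum_{j=1}^n\frac{d_j}{h_j}\ge n-1-m.$$

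**Proof:** Let $\mathcal V$ be the span of the differences $\mathbf g_i-\mathbf g_l$, with orthonormal basis $\mathbf b_1,\dots,\mathbf b_{n-1}$. Let $\boldsymbol\psi_j\in\mathcal V$ be the gradient of the $j$-th barycentric coordinate. This coordinate is $1$ at $\mathbf g_j$ and $0$ on the affine hull of the other points, so $\|\boldsymbol\psi_j\|=1/h_j$. Moreover, every $\mathbf b\in\mathcal V$ satisfies $\mathbf b=\sum_j\langle\boldsymbol\psi_j,\mathbf b\rangle\mathbf g_j$, as one checks on the differences.

Let $\Pi$ be the orthogonal projection onto $\mathcal U^\perp$. Then

$$\sum_l\langle\mathbf b_l,\Pi\mathbf b_l\rangle=\sum_j\sum_l\langle\boldsymbol\psi_j,\mathbf b_l\rangle\langle\mathbf b_l,\Pi\mathbf g_j\rangle=\sum_j\langle\boldsymbol\psi_j,\Pi\mathbf g_j\rangle\le\sum_j\frac{d_j}{h_j}.$$

The left side is at least $n-1-m$, because $I-\Pi$ is a projection of trace $m$. ■

**Proof of Lemma 1:** Every move preserves the sum of the weights, keeps them in $[0,R]$, and removes an index from $F$. The procedure therefore stops. At that point at most $B/2$ weights lie strictly between $0$ and $R$, and at most $B/4$ equal $R$.

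Given $j$, the signed step length has mean zero and second moment $s_j^+s_j^-$. The weights are thus martingales. By orthogonality of martingale increments, it is enough to prove (5) for a single move. If that move has $h_j=0$, the left side is zero.

Otherwise the $n=|F|$ vectors are affinely independent. Write the probability of choosing $j$ as $\nu/(s_j^+s_j^-h_j^2)$. Then

$$\mathbb E\Big\|\sum_i(a_i'-a_i)\mathbf g_i\Big\|^2=n\nu,\qquad\mathbb E(a_j'-a_j)^2\ge\frac\nu{h_j^2}.\tag{9}$$

The inequality counts only the event that direction $j$ is chosen.

Let $\mathcal U=\{\mathbf w\in U^c:\sum_i\mathbf w^{(i)}=\mathbf 0\}$, where $U^c$ is the $c$-fold product of $U$. Its dimension satisfies $m+1\le q(c-1)+1\le B/4<n/2$. Projecting the two nonzero blocks of $\mathbf g_j$ onto $U$ shows that $d_j^2\le2\rho_j^2$. By (9), Cauchy–Schwarz and Lemma 3,

$$8\sum_{j\in F}\rho_j^2\,\mathbb E(a_j'-a_j)^2\ge4\nu\sum_{j\in F}\frac{d_j^2}{h_j^2}\ge\frac{4\nu(n-1-m)^2}n\ge n\nu.\qquad■$$

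### 4.3 Computational Cost

All inner products of the $\mathbf g_i$ are obtained from kernel values and labels. While the vectors in $F$ are affinely dependent, we keep a basis of their affine dependencies. Any basis vector, suitably scaled, gives a move with $h_j=0$. When an index leaves $F$, one elimination step updates the basis.

Once the vectors are independent, we invert their Gram matrix bordered by a row and a column of ones, with zero in the corner. The first $n$ entries of column $j$ of the inverse equal $\mathbf v_j/h_j^2$. Deleting an index is a rank-one update of this inverse.

A call therefore takes $O(B^3)$ arithmetic operations, and calls are at least $B/4$ rounds apart. Both algorithms use $O(B)$ kernel evaluations and amortized $O(B^2+c)$ operations per round, and $O(B^2+c)$ numbers in addition to the SVs. The dependence on $B$ matches that of the projection strategy of Wang et al. (2010).

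## 5. Lower Bounds

A *budgeted learner* is any online algorithm, possibly randomized, for which all blocks of $\mathbf w_t$ lie in the span of at most $B$ previously seen feature vectors. Its running time and other memory are unrestricted. Our constructions develop the orthogonal examples of Dekel et al. (2008). Each specifies finitely many feature vectors, and hence a kernel on a finite input space.

All labels will equal $1$. Put $\mu=\lambda(c-1)/c\in[\lambda/2,\lambda]$, and associate with $\mathbf w$ the vector $\mathbf f=\mathbf w^{(1)}-\frac1{c-1}\sum_{i>1}\mathbf w^{(i)}$. A maximum is at least an average, and $\|\mathbf f\|^2\le\frac c{c-1}\|\mathbf w\|^2$. Therefore

$$P_t(\mathbf w)\ge F_t(\mathbf f):=\frac\mu2\|\mathbf f\|^2+\big(1-\langle\mathbf f,\Phi(\mathbf x_t)\rangle\big)_+.$$

Equality holds for $\mathbf w^{(1)}=(c-1)\mathbf f/c$ and $\mathbf w^{(i)}=-\mathbf f/c$, $i>1$. It is thus enough to prove lower bounds for $F_t$.

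**Theorem 3** (*Every spectrum*) Let $\bar\sigma_1\ge\bar\sigma_2\ge\dots\ge0$ have finitely many nonzero terms and sum at most $1$. Suppose $\tau=\sum_{j>2B}\bar\sigma_j>0$. There is a kernel such that, for every budgeted learner and all large $N$, some stream has $\sigma_j\le\bar\sigma_j$ for all $j$ and

$$\mathrm{Gap}\ge\frac1{65}\min\Big\{1,\frac{\bar\sigma_1}\lambda,\frac\tau{\lambda B}\Big\}.$$

**Proof:** Let $\epsilon=\min\{\lambda,\bar\sigma_1,\tau/B\}$. Define probabilities $\pi_j$, $j\ge2$, proportional to $\min(\bar\sigma_j,\bar\sigma_{2B+1})$. The normalizer is at least $2B\bar\sigma_{2B+1}$ and at least $\tau$. Hence $\pi_j\le1/(2B)$ and $\pi_j\le\bar\sigma_j/\tau$. In each round, independently, present

$$\boldsymbol\phi_j=\tfrac12\sqrt\epsilon\,(\mathbf e_1+\sqrt B\,\mathbf e_j)\quad\text{with probability }\pi_j.$$

These vectors have norm at most $1$. Their mean $\bar{\boldsymbol\phi}$ satisfies $\langle\bar{\boldsymbol\phi},\boldsymbol\phi_j\rangle\le3\epsilon/8\le\mu$, so the hinge equals its linear branch at $\mathbf f^\circ=\bar{\boldsymbol\phi}/\mu$. Consequently, for every $\mathbf f$,

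$$\mathbb E\,F_t(\mathbf f)-\mathbb E\,F_t(\mathbf f^\circ)\ge\|\mu\mathbf f-\bar{\boldsymbol\phi}\|^2/(2\mu).$$

Condition on the past, and write the learner's vector as $\mu\mathbf f=\sum_{j\in J}\alpha_j\boldsymbol\phi_j$ with $|J|\le B$. Put $X=\sum_J\alpha_j$ and $\pi(J)=\sum_J\pi_j\le1/2$. Then

$$\|\mu\mathbf f-\bar{\boldsymbol\phi}\|^2\ge\frac\epsilon4\Big[(1-X)^2+B\sum_J(\alpha_j-\pi_j)^2\Big]\ge\frac\epsilon4\big[(1-X)^2+(X-\pi(J))^2\big]\ge\frac\epsilon{32}.$$

The gap averaged over streams is therefore at least $\epsilon/(64\lambda)$.

It remains to enforce the spectral condition. We may assume $\frac\mu2\|\mathbf f\|^2\le1$ in all rounds, since replacing a larger vector by $\mathbf 0$ only lowers $F_t$. The gap is then bounded independently of $N$. With probability tending to $1$, every $\boldsymbol\phi_j$ has empirical frequency at most $2\pi_j$. Since

$$\boldsymbol\phi_j\boldsymbol\phi_j^T\preceq\tfrac\epsilon2\big(\mathbf e_1\mathbf e_1^T+B\,\mathbf e_j\mathbf e_j^T\big),$$

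on this event the empirical second-moment matrix is dominated by $\operatorname{diag}(\bar\sigma_j)$. For large $N$, some stream in the event has gap at least $\epsilon/(65\lambda)$. ■

The proof allows the learner to use any $B$ points of the input space, so it also covers SVs synthesized by merging.

The first two terms in the minimum cannot be dropped. The average margin of $\mathbf w$ is at most $\sqrt{2\sigma_1}\|\mathbf w\|$, so the zero model has gap at most $\min\{1,\sigma_1/\lambda\}$. The better of the zero model and Algorithm 1 thus attains the expression in Theorem 3, up to a constant, with the tail starting at $q$ instead of $2B$. For fixed $c$, this determines the limiting gap for every spectrum up to constant factors in the gap and in the budget.

**Theorem 4** (*Tail and optimal objective*) Let $12\lambda\le p\le1$, $0<T\le\min\{p,\lambda B\}$ and $N\ge3/p$. Put $\varepsilon=T/(\lambda B)$. There is a kernel such that, for every budgeted learner, some stream has $P^*\le p$, $T_2\le T$ and

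$$\mathrm{Gap}\ge\frac1{432}\min\{\varepsilon,\,p\sqrt\varepsilon\}.$$

**Proof:** Let $L=Bp/T\ge1$ and

$$\zeta=\min\Big\{\frac1{12\lambda L},\sqrt{\frac p{12\lambda L}}\Big\}=\min\Big\{\frac\varepsilon{12p},\sqrt{\frac\varepsilon{12}}\Big\}.$$

The assumptions give $1/L\le\zeta\le1/\sqrt{12}$ and $2\mu L\zeta^2\le\min\{\zeta,p\}/6$.

In each of the first $n=\lfloor pN/3\rfloor\ge pN/6$ rounds, independently, present $-\mathbf e_0/\sqrt2$ with probability $1/3$. Otherwise present $(\mathbf e_0+\sqrt{T/p}\,\mathbf e_j)/\sqrt2$, with $j$ uniform in $\{1,\dots,2B\}$. Write

$$\mathbf f=\sqrt2\Big(b\,\mathbf e_0+\sqrt{p/T}\sum_j\alpha_j\mathbf e_j\Big).$$

The scores are $-b$ and $b+\alpha_j$, and the regularizer is $\mu(b^2+\frac LB\sum_j\alpha_j^2)$.

During these rounds, the learner's $\alpha_j$ vanish outside some set of $B$ indices. Let $\bar\alpha$ be their average on that set, and put $s=b+\bar\alpha$. By convexity, the learner's conditional expected objective is at least

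$$\begin{aligned}&\mu(b^2+L\bar\alpha^2)+\tfrac13\big[(1+b)_++(1-b)_++(1-s)_+\big]\\&\qquad\ge\frac{\mu L}{L+1}s^2+\frac23+\frac{(1-s)_+}3\ge\frac{\mu L}{L+1}+\frac23.\end{aligned}$$

The last step uses $2\mu\le1/3$.

Let $\mathbf f^\circ$ have $b=1-\zeta$ and all $\alpha_j=\zeta$. Its expected objective is

$$\mu(1-\zeta)^2+2\mu L\zeta^2+\frac23-\frac\zeta3\le\frac{\mu L}{L+1}+\frac23-\frac\zeta6.$$

It also satisfies $\|\mathbf f^\circ\|^2\ge2(1-\zeta)^2\ge1$ and $\frac\mu2\|\mathbf f^\circ\|^2\le p/12+p/6=p/4$.

In all remaining rounds, present $\mathbf f^\circ/\|\mathbf f^\circ\|^2$. A vector with score $s$ on this example has objective at least $\frac\mu2\|\mathbf f^\circ\|^2s^2+(1-s)_+$. This is minimized at $s=1$, so the learner cannot do better than $\mathbf f^\circ$ in these rounds.

For every realization, $P^*\le p/4+2n/N\le p$. Measuring distances to the span of $\mathbf e_0$ and $\mathbf f^\circ$ gives $T_2\le nT/(2pN)\le T$. The gap averaged over streams is at least

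$$\frac{n\zeta}{6N}\ge\frac{p\zeta}{36}\ge\frac1{432}\min\{\varepsilon,p\sqrt\varepsilon\},$$

and some realization attains this value or more. ■

Suppose that $B\ge8c-4$, so that $q\ge2$, and that the parameters are as in Theorem 4. Consider the streams with $P^*\le p$ and $T_q\le T$. By Theorems 1, 2 and 4, the minimax gap on these streams as $N\to\infty$ is

$$\Theta\left(\min\left\{\frac T{\lambda B},\ p\sqrt{\frac T{\lambda B}}\right\}\right),$$

with absolute constants.

## 6. Conclusion

We replaced the gradient error in the guarantee for budgeted multi-class Pegasos by an explicit function of the budget and the kernel spectrum, and proved matching lower bounds for the resulting cost of the budget. The improvement comes from a randomized projection step that competes with the best subspace for the whole stream without knowing it.

Our guarantees hold in expectation for streams fixed in advance, whereas (1) holds for every run. We have not optimized the constants or evaluated the algorithms empirically. It remains open whether the same bounds can be attained deterministically, and whether the factor $c-1$ can be removed from the index $q$.
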